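# RECURSIVE SMOOTHING OF THE max FUNCTION IN RANDOM ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birbil, Fang, Frenk and Zhang smooth the $n$ dimensional max function by composing a two dimensional smoothing function along a balanced tree, as an alternative to the entropy (log-sum-exp) function. The outcome depends on the order of the variables, and we ask what it is for a typical order. We consider convex $C^2$ functions $\max\{a,b\}+\rho(|a-b|)$ with $\rho(\infty)=0$ and $\rho''(0)>0$. For a uniformly random order, the expected distance between the recursion and a rescaled entropy function is bounded, uniformly in $n$ and in the argument, if and only if $\rho$ is integrable. Otherwise we determine the growth of its supremum, which is $(\frac12+o(1))\,t\ln\ln n$ for the Chen-Harker-Kanzow-Smale function with parameter $t$. The upper bounds extend to the optimal values of smoothed convex min-max problems on compact convex sets. For $n$ a power of two, we also bound the variance when $\rho$ is square integrable, and we find the exact moment condition for a strong law with i.i.d. arguments bounded below.

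*Key words and phrases.* smoothing methods, recursive approximation, entropy function, random permutation, law of large numbers.

## 1. Introduction

The standard smooth substitute for $\max\{x_1,\dots,x_n\}$ is the entropy function, which we write in base two:
$$L(x):=\log_2\sum_{i=1}^n 2^{x_i}.$$
Birbil, Fang, Frenk and Zhang [3] proposed an alternative. They split the variables into two halves, treat each half recursively, and combine the two values by a smoothing $f$ of the two dimensional max function. They bound the error by $t(\log_2(n-1)+1)f(0)$, where $t$ is the smoothing parameter. Taking for $f$ the Chen-Harker-Kanzow-Smale (CHKS) function, they report better numerical behavior than with the entropy function.

Unlike $L$, the recursion depends on how the variables are numbered, and in applications this numbering is usually arbitrary. The dependence is to be expected: Mensch and Blondel [9] show that among smoothings given by separable regularizers only the entropic ones are associative. A related characterization of the $\ell_p$ norms is given in [1]. These results concern exact identities, and the lower bounds in [5, 10] concern the largest error of a smoothing. None of them describes the value of the recursion at a given point.

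In this paper we ask which function the recursion computes for a *typical* numbering. For the class of functions $f$ in Definition 1, the answer is the entropy function at scale $tf(0)$, up to an error of smaller order than $t\log n$. Theorem 1 gives the size of this error and applies also to optimal values of convex min-max problems. The error is $O(t)$ in every dimension exactly when the gap between $f$ and max is integrable. The CHKS function just fails this condition. For $n$ a power of two, Theorem 2 shows that its excess is a systematic bias with bounded fluctuations, and Theorem 3 shows that the bias changes the moment condition in the law of large numbers.

The closest results known to us come from other fields. Iterating a two dimensional norm along a chain gives an Orlicz norm up to equivalence, a construction due to Kalton (see [2, Section 5.3]). So do certain averages over permutations [7]. Laws of large numbers for iterated functions on trees were proved by Wehr [11], Li and Rogers [8] and Jordan [6], and we borrow from this literature the use of monotone expectations. These laws start from a fixed distribution, whereas Theorem 1 is uniform over all deterministic arguments. To our knowledge, both this uniform comparison and the exact condition for a finite limit in Theorem 3 are new.

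Section 2 contains the inequalities needed for one step of the recursion. Section 3 proves the main results, and Section 4 applies them to specific functions.

Throughout, $\pi$ is a uniformly random permutation and $x_\pi:=(x_{\pi(1)},\dots,x_{\pi(n)})$. Vectors are compared componentwise, $a^+:=\max\{a,0\}$, and $H(p):=-\sum_i p_i\log_2p_i$ with $0\log_2 0=0$. The letters $c$ and $C$ denote positive constants that depend only on $f$ and may change from line to line.

## 2. Preliminary Results on Two Dimensional Smoothing

**Definition 1.** *A* kernel *is a convex $C^2$ function $f:\mathbb R^2\to\mathbb R$ of the form*
$$f(a,b)=\max\{a,b\}+\rho(|a-b|),$$
*where $\lim_{s\to\infty}\rho(s)=0$ and $\rho''(0)>0$.*

The function $\rho(s)=f(0,-s)$ is convex, and hence nonnegative and nonincreasing. Differentiability on the diagonal gives $\rho'(0)=-\frac12$, so $f(0)>0$. The partial derivative of $f$ is $|\rho'(|a-b|)|$ in the smaller argument, and one minus this number in the larger. In particular, $f$ is nondecreasing.

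The scaled function $tf(x/t)$ equals $\tau\hat f(x/\tau)$, where $\tau:=tf(0)$ and $\hat f(x):=f(f(0)x)/f(0)$ is a kernel with $\hat f(0)=1$. **In Sections 2 and 3 we therefore assume that $t=1$ and $f(0)=1$.**

Put $\phi(s):=\rho(s)-1+s/2$ and
$$M(a,b):=f(a,b)-1=\frac{a+b}2+\phi(|a-b|)\le\max\{a,b\}.\tag{2.1}$$
The function $\phi$ is convex, with $\phi(0)=\phi'(0)=0<\phi''(0)$ and $\phi(s)\le s/2$. Hence
$$c\min\{s,s^2\}\le\phi(s)\le Cs^2\qquad(s\ge0).\tag{2.2}$$
Since $\rho(1)<1$, we can define
$$\Gamma(a):=\int_1^{\max\{a,1\}}\frac{\rho(s)}{1-\rho(s)}\,ds,\qquad \Lambda(a):=a+\Gamma(a).\tag{2.3}$$
The function $\Gamma$ is nondecreasing and Lipschitz, and $\Gamma(a)=o(a)$ as $a\to\infty$. It is bounded if $\rho$ is integrable, and otherwise $\Gamma(a)\sim\int_0^a\rho$.

Our first lemma compares the affine minorants of $f$ with those of $L$. For $u,v\ge0$ let
$$h(u,v):=(u+v)\log_2(u+v)-u\log_2u-v\log_2v,$$
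$$\delta(u,v):=\frac{|u-v|}{u+v},\qquad\omega(u,v):=\sqrt{uv}\,\delta(u,v)^2,$$
with $\delta(0,0):=0$.

**Lemma 1.** *For all $a,b\in\mathbb R$ and $u,v\ge0$,*
$$(u+v)f(a,b)\ge ua+vb+h(u,v)-C\omega(u,v).$$

*Proof.* By homogeneity we may assume $u+v=1$. Fix $c\le\frac14$ as in (2.2) and write $\delta=\delta(u,v)$. If $\delta>2c$, the claim follows from $f(a,b)\ge ua+vb$ and $h(u,v)\le C\sqrt{uv}$. If $\delta\le2c$, then with $s=|a-b|$,
$$f(a,b)-ua-vb\ge1+c\min\{s,s^2\}-\frac{\delta s}2\ge1-\frac{\delta^2}{16c},$$
while $h(u,v)\le1$ and $\omega(u,v)\ge\delta^2/4$. □

The loss $\omega$ will be incurred at every level of the recursion. The next lemma makes these losses telescope when the order is random.

**Lemma 2.** *If $S_1,\dots,S_4$ are bounded, nonnegative, exchangeable random variables, then*
$$E\sqrt{(S_1+S_2)(S_3+S_4)}\ge2E\sqrt{S_1S_2}+\tfrac1{16}E\,\omega(S_1,S_2).$$

*Proof.* From $\frac12(\sqrt{1+\delta}+\sqrt{1-\delta})\le1-\delta^2/8$ we get
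$$\sqrt{2(u+v)}\ge(\sqrt u+\sqrt v)\bigl(1+\delta(u,v)^2/8\bigr).$$
Write $\delta_{ij}=\delta(S_i,S_j)$. Applying this inequality to both pairs, dropping $\delta_{34}$ and using exchangeability gives
$$E\sqrt{(S_1+S_2)(S_3+S_4)}\ge2E\sqrt{S_1S_3}+\tfrac14E\bigl[\sqrt{S_1S_3}\,\delta_{12}^2\bigr].$$
For $u,v>0$ we have $\delta(u,v)=\tanh(\frac12|\ln(u/v)|)$ and $\delta(0,v)=1$, so $\delta$ is a metric on $[0,\infty)$. Thus $\delta_{13}^2\le2\delta_{12}^2+2\delta_{32}^2$. Exchanging the indices 1 and 3 in the last term yields $E\,\omega(S_1,S_3)\le4E[\sqrt{S_1S_3}\,\delta_{12}^2]$, and the result follows. □

For the upper bound we need a substitute for the identity $2^{M(a,b)}=\frac12(2^a+2^b)$, which holds when $f=L$. Let
$$Q(u,v):=\tfrac12\bigl(u\max\{1,v\}+v\max\{1,u\}\bigr),$$
and note that $Q$ is the arithmetic mean on $[0,1]^2$.

**Lemma 3.** *There is a continuous increasing function $V:[0,\infty)\to[0,\infty)$ with $V(0)=0$ and*
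$$c\,2^{\Lambda(a)}\le1+V(a)\le C\,2^{\Lambda(a)}\tag{2.4}$$
*that has the following property. If $Y,Y'\ge0$ are independent, $EV(Y)\le u$ and $EV(Y')\le v$, then*
$$EV(M(Y,Y'))\le\min\{u+v,\;Q(u,v)\}.\tag{2.5}$$

*Proof.* For $a\ge1$ define the nonincreasing functions
$$\kappa(a):=|\rho'(a/2)|+2^{-a/2},\qquad\lambda(a):=\frac{\ln2+\kappa(a)}{1-\rho(a)}.$$
The function $\kappa$ is integrable and at most $\frac32$. Choose $\beta\ge\lambda(1)$ so large that
$$\phi(s)\le\beta^{-1}\ln\cosh(\beta s/2)\qquad(0\le s\le1).\tag{2.6}$$
To see that this is possible, note that $\phi(s)\le\phi(1)s$ on $[0,1]$ and $\phi(1)<\frac12$. Hence (2.6) holds whenever $\beta s$ exceeds some constant independent of $\beta$. For the remaining $s$, the right side is at least $c\beta s^2$ and (2.2) applies.

Set $V(a):=e^{\beta a}-1$ on $[0,1]$ and $V(a):=V(1)\exp\int_1^a\lambda$ for $a>1$. Since $\int_1^a\lambda=\Lambda(a)\ln2+O(1)$, relation (2.4) holds.

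Define $D(a):=0$ for $a\le1$ and $D(a):=V(a)-2V(M(a,0))$ for $a>1$. If $a>1$, then $V'/V\ge\lambda(a)$ almost everywhere on $(0,a)$, and $a-M(a,0)=1-\rho(a)$. Therefore $2V(M(a,0))\le e^{-\kappa(a)}V(a)$, and
$$\tfrac12\kappa(a)V(a)\le D(a)\le V(a)\qquad(a>1).\tag{2.7}$$

Let $a>1$ and $0\le b\le a$. The ratio $V'/V$ is bounded on $[\frac12,\infty)$, and $\frac12\le M(a,0)\le M(a,b)\le a$. Hence
$$V(M(a,b))-V(M(a,0))\le CV(a)\bigl(\rho(a-b)-\rho(a)\bigr).$$
The last factor is at most $C\kappa(a)V(b)$. Indeed, for $b\le a/2$ it is at most $b|\rho'(a/2)|$, and $b\le CV(b)$. For $b>a/2$ it is at most $1\le C2^{-a/2}V(b)$. By (2.7), there is thus a constant $C_1$ such that
$$2V(M(a,b))\le V(a)+D(a)\bigl(C_1V(b)-1\bigr).$$
Multiplying $V$ and $D$ by $C_1$, we may assume $C_1=1$.

We claim that for all $a,b\ge0$,
$$2V(M(a,b))\le V(a)+V(b)+D(a)(V(b)-1)+D(b)(V(a)-1).$$
If $\max\{a,b\}>1$, this follows from the preceding inequality, symmetry and $0\le D\le V$. If $a,b\le1$, it follows from (2.1) and (2.6). Taking expectations and using $0\le D\le V$ gives the bound $Q(u,v)$ in (2.5). The bound $u+v$ follows from $M\le\max$. □

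## 3. Recursive Smoothing in Random Order

We use exactly the recursion of [3], where it is denoted by $f_{1,n}$. For odd $n$, the middle variable enters both halves.

**Definition 2.** *Let $f_1(x):=x$. For $n\ge2$ and $m=\lceil n/2\rceil$, let*
$$f_n(x):=f\bigl(f_m(x_1,\dots,x_m),\,f_m(x_{n-m+1},\dots,x_n)\bigr).$$
*The depth of the recursion is $d=d(n):=\lceil\log_2n\rceil$.*

By induction, $f_n$ is convex and nondecreasing, $f_n(0)=d$ and $f_n\ge\max$. Adding a number to every coordinate adds the same number to $f_n$.

In a fixed order, $f_n$ can be far from $L$. Start from the scalar $x=0$ and replace $x$ by the concatenation $(x+a,x+b)$, a total of $d$ times. The resulting vector, of length $n=2^d$, satisfies
$$f_n(x)-L(x)=\bigl(f(a,b)-L(a,b)\bigr)\log_2n.\tag{3.1}$$
Unless $f=L$, the two functions therefore differ by the same order as the entire approximation error.

In a random order, by contrast, each tangent plane of $L$ becomes a minorant of the recursion after a shift of bounded expectation.

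**Proposition 1.** *For every probability vector $p\in\mathbb R^n$ there is a random variable $Z=Z(p,\pi)\ge0$ with $EZ\le C$ such that*
$$f_n(x_\pi)\ge\langle p,x\rangle+H(p)-Z\qquad\text{for all }x\in\mathbb R^n.$$

*Proof.* First consider $2^j$ variables with weights $w_i\ge0$ of total $W$. Let $\Omega(w)$ be the sum of $\omega(u,v)$ over the internal nodes of the recursion tree, where $u$ and $v$ are the total weights of the two subtrees of the node. Adding the inequalities of Lemma 1 over these nodes gives
$$Wf_{2^j}(y)\ge\langle w,y\rangle+W\log_2W-\sum_iw_i\log_2w_i-C\Omega(w).\tag{3.2}$$

Suppose that $w$ is random, bounded and exchangeable. For $0\le k<j$, let $S,S'$ be the weights of two disjoint blocks of $2^k$ positions, and put
$$A_k:=2^{j-k-1}E\sqrt{SS'},\qquad B_k:=2^{j-k-1}E\,\omega(S,S').$$
Lemma 2 gives $B_k\le32(A_{k+1}-A_k)$ for $k\le j-2$. Also $B_{j-1}\le A_{j-1}\le\frac12EW$. Hence
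$$E\,\Omega(w)=\sum_kB_k\le17\,EW,\tag{3.3}$$
which is trivially true for $j=0$ as well.

For general $n$, we claim that $\{2,\dots,n\}$ has a partition into sets $P$ whose sizes are distinct powers of two and which satisfy
$$f_n(y)\ge f_{|P|}(y_P)\qquad\text{for all }y.\tag{3.4}$$
Here $y_P$ is the subvector with indices in $P$, taken in increasing order. The claim is empty for $n=1$. Given a partition for $m=\lceil n/2\rceil$, take the sets $P\cup(P+n-m)$. They have twice the size, and they satisfy (3.4) by monotonicity. They cover $\{2,\dots,n\}$ if $n$ is odd. If $n$ is even, add the singleton $\{m+1\}$. This proves the claim. We add $\{1\}$ to obtain a partition of all the indices.

Take $w=p_\pi$ and $y=x_\pi$, and let $W_P:=\sum_{i\in P}w_i$. Multiply (3.4) by $W_P$, apply (3.2), and sum over $P$. This gives the desired inequality with
$$Z:=H\bigl((W_P)_P\bigr)+C\sum_P\Omega(w_P).$$
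The second term has bounded expectation by (3.3). By concavity, the expectation of the first is at most
$$\sum_P\frac{|P|}n\log_2\frac n{|P|}\le C\sum_P\sqrt{|P|/n}\le C,$$
because each power of two occurs at most twice as a size. □

For the upper bound we begin with independent arguments. When $n$ is a power of two, the next lemma is immediate from (2.5). The work lies in handling the shared middle variables.

**Lemma 4.** *If $X_1,\dots,X_n\ge0$ are i.i.d. and $EV(X_1)\le\frac1{100}$, then $EV(f_n(X)-d)\le1$.*

*Proof.* We first note that for $\alpha,\alpha',z,z'\ge0$,
$$\min\{\alpha+z+\alpha'+z',\,Q(\alpha+z,\alpha'+z')\}\le Q(\alpha,\alpha')+z(2+\alpha')+z'(2+\alpha).\tag{3.5}$$
If $z,z'\ge1$, the first term of the minimum satisfies this bound. Otherwise $zz'\le z+z'$, and the second term satisfies it because $\partial_uQ\le1+v$ and $\partial_vQ\le1+u$ almost everywhere.

The case $n=1$ is trivial. For $n\ge2$ we prove by induction that, for all $a,b\ge0$,
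$$EV\bigl(f_n(a,X_2,\dots,X_{n-1},b)-d\bigr)\le\frac{1-r_d}4+r_d(A+B+2AB),\tag{3.6}$$
where $A=V(a)$, $B=V(b)$ and $r_d=(3/4)^{d-1}$. For $n=2$ this follows from $M\le\max$.

Let $n\ge3$ and $m=\lceil n/2\rceil$, and write $r=r_{d-1}$ and $e=(1-r)/4$. Condition on $X_m$ and $X_{n-m+1}$, which coincide when $n$ is odd. The values of the two halves, each reduced by $d-1$, are then independent and nonnegative. By the induction hypothesis, the conditional expectations of $V$ at these values are at most $\alpha+z$ and $\alpha'+z'$, where
$$\alpha=e+rA,\qquad z=r(1+2A)V(X_m),$$
$$\alpha'=e+rB,\qquad z'=r(1+2B)V(X_{n-m+1}).$$
Since $e\le\frac14$ and $r\le1$,
$$Q(\alpha,\alpha')\le\tfrac12\alpha(1+rB)+\tfrac12\alpha'(1+rA)\le e+\tfrac58r(A+B)+rAB.$$
Moreover, $2+\alpha\le3+A$ and $2+\alpha'\le3+B$, so
$$E\bigl[z(2+\alpha')+z'(2+\alpha)\bigr]\le\tfrac r{100}\bigl(6+7(A+B)+4AB\bigr).$$
By (2.5) and (3.5), the left side of (3.6) is at most $e+\frac r{16}+\frac34r(A+B+2AB)$, which equals the right side. Finally, substitute $a=X_1$ and $b=X_n$ in (3.6) and take expectations. □

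**Proposition 2.** *For all $n$ and $x\in\mathbb R^n$, we have $E\,2^{f_n(x_\pi)-L(x)}\le C\,2^{\Gamma(d)}$.*

*Proof.* We may assume $x_1\ge\dots\ge x_n$ and, after a translation, $L(x)=\log_2n$. In particular, $x_1\le d$.

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and realize $\pi(i)$ as the rank of $U_i$. Let $\mathcal A$ be the event that the order statistics satisfy $U_{(r)}\le4r/n$ for all $r$. This event is independent of $\pi$. The Chernoff bound for the lower tail of a binomial variable gives
$$P(\mathcal A)\ge1-\sum_{r\ge1}e^{-9r/8}>\tfrac12.$$

The variables $\xi_i:=x_{\lceil nU_i/4\rceil}$ are i.i.d. with $E2^{\xi_i}\le4$, and $x_\pi\le\xi$ on $\mathcal A$. Put $X_i:=(\xi_i-\Gamma(d)-C_0)^+$ with $C_0\ge0$. Since $X_i\le d$ and $V(0)=0$, relation (2.4) gives $V(X_i)\le C2^{\xi_i-C_0}$. Thus $EV(X_i)\le\frac1{100}$ for a suitable constant $C_0$. By Lemma 4 and (2.4),
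$$\tfrac12E\,2^{f_n(x_\pi)}\le E\bigl[2^{f_n(x_\pi)}1_{\mathcal A}\bigr]\le2^{\Gamma(d)+C_0}E\,2^{f_n(X)}\le C\,2^{d+\Gamma(d)}.$$
It remains to note that $2^d\le2n=2\cdot2^{L(x)}$. □

The term $\Gamma(d)$ has a simple source. A single large coordinate gains a little each time it is combined with a smaller value, and these gains accumulate.

**Lemma 5.** *For every $x\in\mathbb R^n$ with $x\ge0$, we have $\Lambda(f_n(x)-d)\ge\Lambda(\max_ix_i)-d-C$.*

*Proof.* Let $\sigma(a):=M(a,0)=a-1+\rho(a)$ for $a\ge0$. Following a largest coordinate through the recursion and using monotonicity gives $f_n(x)-d\ge\sigma^d(\max_ix_i)$, where $\sigma^d$ is the $d$-th iterate.

The function $\nu(s):=1/(1-\rho(\max\{s,1\}))$ is bounded and nonincreasing. It satisfies $\Lambda'\le\nu$ almost everywhere and $(1-\rho)\nu\le1$. Hence
$$\Lambda(a)-\Lambda(\sigma(a))\le(1-\rho(a))\,\nu(\sigma(a))\le1+\nu(\sigma(a))-\nu(a).$$
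Summing along the $d$ iterates proves the lemma. □

We can now state the main result.

**Theorem 1.** *Let $f$ be a kernel with $f(0)=1$, and let $d=\lceil\log_2n\rceil$.*

(1) *Let $g=(g_1,\dots,g_n)$ consist of continuous convex functions on a nonempty compact convex set $K$ in a Euclidean space of any dimension. Then*
$$E\Bigl|\min_{y\in K}f_n(g(y)_\pi)-\min_{y\in K}L(g(y))\Bigr|\le\Gamma(d)+C.$$
*Moreover, any fixed minimizer of the second problem has expected optimality gap at most $\Gamma(d)+C$ in the first.*

(2) *The quantity $\Delta_n:=\sup_{x\in\mathbb R^n}E|f_n(x_\pi)-L(x)|$ satisfies*
$$\Gamma(d)-\Gamma(\Gamma(d))-C\le\Delta_n\le\Gamma(d)+C.$$
*In particular, $\sup_n\Delta_n<\infty$ if and only if $\int_0^\infty\rho<\infty$. Otherwise*
$$\Delta_n\sim\int_0^{\log_2n}\rho(s)\,ds=o(\log n).$$

*Proof.* (1) Let $y^*$ minimize $L\circ g$, and put $x^*=g(y^*)$ and $p=\nabla L(x^*)$. The point $x^*$ minimizes $L$ on the convex set $\{x:x\ge g(y)\text{ for some }y\in K\}$. Therefore
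$$\langle p,g(y)\rangle\ge\langle p,x^*\rangle=L(x^*)-H(p)\qquad(y\in K).$$
Proposition 1 now gives
$$L(x^*)-Z\le\min_{y\in K}f_n(g(y)_\pi)\le f_n(x^*_\pi).$$
By Proposition 2 and Jensen's inequality,
$$E\bigl(f_n(x^*_\pi)-L(x^*)\bigr)^+\le\log_2\bigl(1+C2^{\Gamma(d)}\bigr)\le\Gamma(d)+C.$$
Since $EZ\le C$, both assertions follow.

(2) The upper bound is part (1) with $K$ a single point. For the lower bound take $x=(d,0,\dots,0)$, so that $L(x)\le d+1$. For every order, Lemma 5 shows that $z:=f_n(x_\pi)-d$ satisfies $z+\Gamma(z)\ge\Gamma(d)-C$. Either $z\ge\Gamma(d)$ or $\Gamma(z)\le\Gamma(\Gamma(d))$, and in both cases $z\ge\Gamma(d)-\Gamma(\Gamma(d))-C$. The remaining assertions follow from the properties of $\Gamma$ stated after (2.3). □

An unbounded $\Delta_n$ could reflect either a common bias or a disagreement among typical orders. The next result excludes the second possibility for a class of kernels that contains the CHKS function. We use the spectral gap of random transpositions [4], in the following form: for a real function $\Phi$ of a permutation of $q$ letters,
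$$\operatorname{Var}\Phi(\pi)\le\frac1q\sum_{1\le a<b\le q}E\Bigl[\bigl(\Phi(\pi)-\Phi(\pi\circ(a\,b))\bigr)^+\Bigr]^2,\tag{3.7}$$
where the square is inside the expectation.

**Theorem 2.** *Let $f$ be a kernel with $f(0)=1$ and $\int_0^\infty\rho^2<\infty$. If $n$ is a power of two, then $\operatorname{Var}f_n(x_\pi)\le C$ for all $x\in\mathbb R^n$.*

*Proof.* Let $v_n:=\sup_x\operatorname{Var}f_n(x_\pi)$, so that $v_1=v_2=0$. Fix $N=2^j$ with $j\ge1$, and put $G(z):=Ef_N(z_\pi)$. This function is symmetric, convex and differentiable, and its gradient is a probability vector. By Theorem 1, $|G-L|\le\Gamma(j)+C$.

For $y\in\mathbb R^{2N}$ let $T(y):=(f(y_1,y_2),\dots,f(y_{2N-1},y_{2N}))$. Then $f_{2N}=f_N\circ T$. The vector $T(y_\pi)$ is exchangeable, so an independent reshuffling does not change its law. The law of total variance therefore gives
$$v_{2N}\le v_N+\sup_y\operatorname{Var}G(T(y_\pi)).\tag{3.8}$$
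We fix $y$, translated so that $L(y)=0$, and bound the last variance in three steps.

*Truncation.* Let $R:=j(j^6+1)$ and $\theta:=\max_iy_i-R$, and let $\hat T:=\max\{T,\theta\}$ componentwise. By the chain rule, $\nabla f_N$ is the law of the endpoint of a walk from the root, in which each argument is chosen with probability equal to its partial derivative (see also [9]). To reach a coordinate lying at least $w>j$ below the maximum, the walk must at some step choose an argument that is at least $w/j-1$ below the other. This has probability at most $j|\rho'(w/j-1)|$. Integrating over the truncation level, we obtain
$$0\le G(\hat T(y_\pi))-G(T(y_\pi))\le\int_R^\infty j|\rho'(w/j-1)|\,dw=j^2\rho(j^6)\le\frac Cj,\tag{3.9}$$
where the last step uses $s\rho(s)^2\le\int_0^\infty\rho^2$.

*Transpositions.* Given $\pi$, number the pairs so that $z=\hat T(y_\pi)$ is nonincreasing. By symmetry and convexity, $p=\nabla G(z)$ is then nonincreasing, so $p_l\le1/l$. Let $s_k$ be the distance between the two members of pair $k$.

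A transposition within a pair has no effect. Consider one of the four transpositions between pairs $k<l$. The new pair containing the larger member of the old pair $k$ has truncated output at least $z_k-\rho(s_k)$. The other new pair has truncated output at least $\theta\ge z_l-R-1$. By symmetry, monotonicity and convexity, $G$ decreases by at most $p_k\rho(s_k)+(R+1)/l$. Hence (3.7) gives
$$\operatorname{Var}G(\hat T(y_\pi))\le4E\sum_kp_k^2\rho(s_k)^2+\frac{4(R+1)^2(1+\ln N)}N.\tag{3.10}$$

*The sum over pairs.* Call a pair high if one of its members exceeds $-j/4$. At most $2^{j/4}$ coordinates of $y$ exceed $-j/4$, and at most $2^{j/2}$ exceed $-j/2$. So with probability at least $1-2^{-j/4}$, every high pair has $s_k\ge j/4$. The high pairs thus contribute at most $\rho(j/4)^2+2^{-j/4}$ to the expected sum in (3.10).

The pairs with $k>2^{j/8}$ contribute at most $2^{-j/8}$. Let $J$ be the set of pairs that are not high and have $k\le2^{j/8}$. For these, $z_k\le1-j/4$. Raising all $z_k$ with $k\in J$ by $j/8$ adds at most 2 to $\sum_k2^{z_k}$, and this sum is at least $\frac12$. So $L$ increases by at most $\log_25$, and $G$ by at most $2\Gamma(j)+C$. Convexity yields
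$$\frac j8\sum_{k\in J}p_k\le2\Gamma(j)+C.$$

Combining these estimates with (3.8)–(3.10), we find
$$v_{2N}\le v_N+C\Bigl(\rho(j/4)^2+\frac{1+\Gamma(j)^2}{j^2}\Bigr).$$
Since $\Gamma(j)\le C\sum_{i=1}^j\rho(i)$, Hardy's inequality gives $\sum_j\Gamma(j)^2/j^2\le C\sum_i\rho(i)^2<\infty$. The increments are therefore summable in $j$. □

The function $\Gamma$ also determines exactly when the recursion obeys a strong law.

**Theorem 3.** *Let $f$ be a kernel with $f(0)=1$, let $X_1,X_2,\dots$ be i.i.d. and bounded below, and put $Y_d:=f_{2^d}(X_1,\dots,X_{2^d})-d$. If*
$$E\,2^{X_1+\Gamma(X_1)}<\infty,\tag{3.11}$$
*then $Y_d$ converges almost surely to a finite constant. Otherwise $\limsup_dY_d=\infty$ almost surely.*

*Proof.* Since $\Gamma$ is Lipschitz, condition (3.11) is invariant under translation, and we may assume $X_i\ge0$.

Suppose that (3.11) holds. By (2.4) and dominated convergence, $EV((X_1-a)^+)\le\frac1{100}$ for some $a$. Lemma 4 then shows that $\sup_dEY_d<\infty$. We have $Y_{d+1}=M(Y_d,Y_d')$, where $Y_d'$ is an independent copy of $Y_d$. By (2.1) and Jensen's inequality,
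$$EY_{d+1}-EY_d=E\phi(|Y_d-Y_d'|)\ge E\phi(|Y_d-EY_d|).$$
Thus $EY_d$ increases to a finite limit, and $\sum_d\phi(|Y_d-EY_d|)<\infty$ almost surely. By (2.2), $Y_d-EY_d\to0$ almost surely.

If (3.11) fails, then $\sum_iP(\Lambda(X_i)>R+\log_2i)=\infty$ for every integer $R$. By the Borel-Cantelli lemma, infinitely many of these events occur almost surely. For each such $i$, Lemma 5 with $d=\lceil\log_2i\rceil$ gives $\Lambda(Y_d)\ge R-C$. Since $R$ is arbitrary, the result follows. □

## 4. Examples

We now return to a general $f(0)$ and $t>0$, and write $f_n(x;t):=tf_n(x/t)$. With $\tau=tf(0)$, the results of Section 3 compare $f_n(x_\pi;t)$ with $\tau L(x/\tau)$, and all distances are multiplied by $\tau$.

**Example 1.** *The CHKS function $f(a,b)=\frac12\bigl(a+b+\sqrt{(a-b)^2+1}\bigr)$ used in [3].*

Here $\tau=t/2$. The normalized kernel has $\rho(s)=\frac12(\sqrt{s^2+4}-s)=1/s+O(s^{-3})$, so $\Gamma(a)=\ln a+O(1)$ for $a\ge1$. As $n\to\infty$, Theorem 1 gives
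$$\sup_xE\Bigl|f_n(x_\pi;t)-t\log_4\sum_{i=1}^n4^{x_i/t}\Bigr|=\frac t2\ln\ln n+O(t\ln\ln\ln n).$$

Let $n$ be a power of two. By Theorem 2, the standard deviation of $f_n(x_\pi;t)$ is $O(t)$ at every point. In a fixed order, on the other hand, relation (3.1) with $a-b=4$ produces a distance larger than $0.07\,t\log_2n$.

For i.i.d. arguments bounded below, Theorem 3 shows that $f_{2^d}(X;t)-td/2$ has a finite almost sure limit if and only if
$$E\bigl[4^{X_1/t}\,(X_1^+)^{\ln2}\bigr]<\infty.$$
The corresponding entropy function needs only $E\,4^{X_1/t}<\infty$.

**Example 2.** *The algebraic function*
$$f(a,b)=\frac{a+b}2+\frac{2(a-b)^2+1}{4\sqrt{(a-b)^2+1}}.$$

As a function of $s=a-b$, the second term has second derivative $\frac34(1+s^2)^{-5/2}$, and it equals $|s|/2+O(|s|^{-3})$ at infinity. Hence $f$ is a kernel with integrable $\rho$, and $\tau=t/4$. By Theorem 1,
$$E\Bigl|f_n(x_\pi;t)-t\log_{16}\sum_{i=1}^n16^{x_i/t}\Bigr|\le Ct$$
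for all $n$, $x$ and $t$, with an absolute constant $C$. The same bound holds for the optimal values in Theorem 1(1). Thus one shuffle, followed by $O(n)$ arithmetic operations and square roots per evaluation, reproduces the values of entropy smoothing to within $O(t)$ in expectation.

**Example 3.** *A point with few nearly maximal coordinates.*

Suppose that only $k$ coordinates of $x$ exceed $\max_ix_i-\tau\log_2n$. Then $\tau L(x/\tau)\le\max_ix_i+\tau\log_2(k+1)$. For every kernel, Theorem 1 gives
$$0\le Ef_n(x_\pi;t)-\max_ix_i\le\tau\bigl(\log_2(k+1)+\Gamma(d)+C\bigr),$$
where $\Gamma$ belongs to the normalized kernel. For integrable $\rho$, the dimension in the error bound of [3] is thereby replaced by the number of nearly maximal coordinates.

## 5. Conclusion

For the kernels of Definition 1, the recursion in a random order stays close to an entropy function whose scale depends on $f$ only through $f(0)$. The tail of $f-\max$ decides whether the expected distance is bounded, and gives its leading term when it is not. These statements concern one point, or one convex problem, chosen before the shuffle. By (3.1), they cannot hold at all points simultaneously unless $f$ is itself entropic. They also concern values only, so they are consistent with the differences in conditioning reported in [3].

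Several questions remain. We have proved Theorems 2 and 3 only for powers of two, and we do not know whether Theorem 2 needs square integrability. We have not treated nonsymmetric functions $f$, or those with $\rho''(0)=0$. For the CHKS function, it is also open whether the remainder $O(t\ln\ln\ln n)$ in Example 1 can be replaced by $O(t)$.

## References

[1] Aubrun, G. and I. Nechita. *The Multiplicative Property Characterizes $\ell_p$ and $L_p$ Norms.* arXiv:1102.2618, 2011.

[2] Baudier, F.P. and G. Lancien. *Asymptotic and Nonlinear Geometries of Banach Spaces and Their Interactions.* arXiv:2512.00817, 2025.

[3] Birbil, Ş.İ., Fang, S.-C., Frenk, J.B.G. and S. Zhang. *Recursive Approximation of the High Dimensional max Function.* Operations Research Letters, 33:450–458, 2005. Preprint dated December 2002.

[4] Diaconis, P. and M. Shahshahani. *Generating a Random Permutation with Random Transpositions.* Z. Wahrscheinlichkeitstheorie verw. Gebiete, 57:159–179, 1981.

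[5] Epasto, A., Mahdian, M., Mirrokni, V. and M. Zampetakis. *Optimal Approximation-Smoothness Tradeoffs for Soft-Max Functions.* arXiv:2010.11450, 2020.

[6] Jordan, J. *Almost Sure Convergence for Iterated Functions of Independent Random Variables.* Annals of Applied Probability, 12:985–1000, 2002.

[7] Kwapień, S. and C. Schütt. *Some Combinatorial and Probabilistic Inequalities and Their Application to Banach Space Theory.* Studia Mathematica, 82:91–106, 1985.

[8] Li, D. and T.D. Rogers. *Asymptotic Behavior for Iterated Functions of Random Variables.* Annals of Applied Probability, 9:1175–1201, 1999.

[9] Mensch, A. and M. Blondel. *Differentiable Dynamic Programming for Structured Prediction and Attention.* arXiv:1802.03676, 2018.

[10] Samakhoana, T. and B. Grimmer. *An Elementary Proof of the Near Optimality of LogSumExp Smoothing.* arXiv:2512.10825, 2025.

[11] Wehr, J. *A Strong Law of Large Numbers for Iterated Functions of Independent Random Variables.* Journal of Statistical Physics, 86:1373–1384, 1997.
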